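# A log-Lipschitz threshold for the convergence of numerical solutions in optimal control of variational–hemivariational contact problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Optimal control; Variational–hemivariational inequality; Multiple equilibria; Unique continuation; Numerical solution; Convergence

**Abstract.** We study Galerkin approximations of optimal control problems for coercive variational–hemivariational inequalities whose solutions need not be unique. The state is the displacement of a homogeneous isotropic elastic body, the contact boundary satisfies an interior ball condition, and the control is a body force on an arbitrary open subset. We assume that the control constraints are inactive on a set of positive measure for one optimal control. We prove that the optimal values converge, and that optimal pairs converge along subsequences, if the contact law has a one-sided modulus of continuity $o(r\log(1/r))$. Neither smallness nor relaxed monotonicity is needed. The modulus is sharp: for a position-dependent law with modulus $O(r\log(1/r))$ and unconstrained controls, the finite element optimal values stay a fixed distance above the true one.

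---

Han, Han, Migórski and Zhao [1] proved that numerical solutions of optimal control problems for variational–hemivariational inequalities converge under a smallness condition. Conditions of this kind also underlie the error estimates in [2] and the control results in [3]. They make the state unique, and so exclude large friction and steep softening.

The approximation of control problems without uniqueness goes back to [4,5]. Compactness shows that limits of discrete equilibria are equilibria. To conclude that a limit is optimal, one also needs an optimal equilibrium to be a limit of discrete ones. This is a real difficulty, because a degenerate equilibrium can disappear under discretization. The computations in [6] also show that different meshes can return different branches.

In this paper, we find the modulus of continuity at which convergence breaks down for contact problems in homogeneous isotropic elasticity, under an interior ball condition. Suppose that the contact law decreases by at most $\alpha r+\delta r\log^+(1/r)$ over a distance $r$, where $\alpha$ is arbitrary. If $\delta$ is below a constant independent of the law, every equilibrium whose control is unsaturated on a given set of positive measure is a limit of discrete equilibria, with an error estimate (Theorem 5). The discrete optimal control problems then converge as soon as one optimal control is of this kind (Theorem 6). For large $\delta$, both conclusions can fail (Theorem 7).

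The proof uses the control to restore the equilibria that discretization destroys. Unique continuation makes this possible at a cost exponential in the softening slope. Unique continuation and observability serve as constraint qualifications for other control problems in [7,8], and balancing an exponential cost against a logarithmic nonlinearity is an idea from controllability theory, cf. [9]. Logarithmic stability up to the boundary is known for the Laplacian [10,11], with the loss of an arbitrarily small power of the logarithm. We need an estimate for elasticity without this loss, and prove it in Proposition 4.

**Preliminaries.** Let $\Omega$ be a bounded connected Lipschitz domain in $\mathbb R^d$, $d=2,3$, or the periodic layer $(\mathbb R/\mathbb Z)\times(0,1)$. Its boundary is split into a clamped part $\Gamma_1$ of positive measure, a traction part $\Gamma_2$ and a contact part $\Gamma_3$. With constants $\mu_1>0$ and $\mu_2\ge0$, put
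$$V=\{v\in H^1(\Omega;\mathbb R^d)\mid v=0\text{ on }\Gamma_1\},\qquad a(u,v)=\int_\Omega\big(2\mu_1\,\boldsymbol\varepsilon(u):\boldsymbol\varepsilon(v)+\mu_2\operatorname{div}u\operatorname{div}v\big)\,dx,$$
where $\boldsymbol\varepsilon(v)$ is the linearized strain. We use $a$ as the inner product of $V$ and write $\|\cdot\|$ for its norm.

Let $X=L^2(\Gamma_3;\mathbb R^d)$, let $\gamma\colon V\to X$ be the trace operator, and set
$$V_0=\ker\gamma,\qquad H=V_0^\perp .$$
Elements of $H$ solve the homogeneous Lamé system in $\Omega$, so their components are biharmonic. For a nonempty open set $\omega\subset\Omega$, let $Q=L^2(\omega;\mathbb R^d)$ and $\langle Bp,v\rangle=\int_\omega p\cdot v\,dx$. Both $\gamma$ and $B\colon Q\to V^*$ are compact.

We write $\psi^0$ and $\partial\psi$ for Clarke's directional derivative and subdifferential [12]. The letter $c$ denotes constants independent of the discretization. Two known results will be used.

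*Ky Fan's inequality* [13]. Let $D$ be a nonempty compact convex subset of a normed space. Let $G\colon D\times D\to\mathbb R$ be u.s.c. in its first argument and convex in its second, with $G(z,z)=0$ for all $z$. Then some $z\in D$ satisfies $G(z,v)\ge0$ for all $v\in D$.

*Propagation of smallness* [14,15]. Let $w$ satisfy $|\partial^\kappa w|\le W|\kappa|!\,(\rho R)^{-|\kappa|}$ in a ball $B_{2R}$ for all multi-indices $\kappa$, where $0<\rho\le1$. Let $E\subset B_{R/2}$ have positive measure. Then
$$\sup_{B_R}|w|\le c\,\|w\|_{L^1(E)}^{\vartheta}W^{1-\vartheta},\tag{1}$$
where $c$ and $\vartheta\in(0,1)$ depend only on $d,\rho,R$ and $|E|$.

**Hypotheses.** The contact law is given by functions $\varphi(x,y,z)$ and $\psi(x,y)$, with $x\in\Gamma_3$ and $y,z\in\mathbb R^d$, both measurable in $x$. We combine them into
$$\theta(x,y,z)=\varphi(x,y,z)-\varphi(x,y,y)+\psi^0(x,y;z-y),\qquad \Theta(u,v)=\int_{\Gamma_3}\theta(x,\gamma u,\gamma v)\,ds .$$
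Pointwise conditions below hold for a.e. $x\in\Gamma_3$.

$\underline{(H_\Gamma)}$ For some $\rho_0>0$, the open ball $B(x+\rho_0n(x),\rho_0)$ lies in $\Omega$, where $n$ is the inner unit normal.

$\underline{(H_{Q_{ad}})}$ $Q_{ad}\subset Q$ is nonempty, closed and convex.

$\underline{(H_K)}$ $K\subset V$ is nonempty, closed and convex, and $K+V_0=K$.

$\underline{(H_\varphi)}$ $\varphi$ is continuous in $(y,z)$ and convex in $z$, and
$$|\varphi(x,y,z_1)-\varphi(x,y,z_2)|\le c\,(1+|y|+|z_1|+|z_2|)\,|z_1-z_2|.$$

$\underline{(H_\psi)}$ $\psi(x,\cdot)$ is locally Lipschitz, and $|\partial\psi(x,y)|\le c\,(1+|y|)$.

$\underline{(H_f)}$ $f\in V^*$.

$\underline{(H_c)}$ For some $c_*<1$, $\ \Theta(v,0)\le c_*\|v\|^2+c\,(1+\|v\|)$ for all $v\in V$.

$\underline{(H_\delta)}$ For some $\alpha\ge1$,
$$\theta(x,y,z)+\theta(x,z,y)\le\Big(\alpha+\delta\log^+\frac1{|y-z|}\Big)|y-z|^2\quad\forall\,y\ne z.\tag{2}$$

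Hypothesis $(H_K)$ says that the constraint acts on the contact boundary, as the Signorini condition does. For a polyhedron, $(H_\Gamma)$ holds if $\Gamma_3$ stays away from the edges and vertices. The coercivity condition $(H_c)$ concerns only large displacements.

For a boundary law, the smallness condition of [1] corresponds to (2) with $\delta=0$ and a constant $\alpha<\|\gamma\|^{-2}$. Here $\alpha$ may be arbitrarily large. Thus $\delta=0$ already covers Coulomb friction with Lipschitz normal compliance and any friction coefficient. A slip-weakening friction bound that behaves like $1-r\sqrt{\log(1/r)}$ for small slips $r$, and is otherwise Lipschitz, satisfies $(H_\delta)$ for every $\delta>0$ but not for $\delta=0$.

For the discretization, let $V^h\subset V$ be finite dimensional and $V_0^h=V^h\cap V_0$.

$\underline{(H_h)}$ The sets $K^h\subset V^h$ and $Q^h_{ad}\subset Q_{ad}$ are nonempty, closed and convex, and $K^h+V_0^h=K^h$. As $h\to0$, $K^h\to K$, $V_0^h\to V_0$ and $Q_{ad}^h\to Q_{ad}$ in the sense of Mosco.

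Mosco convergence means that each point of the limit set is a strong limit of points of the approximating sets, and that all weak limits of such points along subsequences lie in the limit set. Unless stated otherwise, all the hypotheses except $(H_\delta)$ are assumed throughout.

The value $\Theta(u,v)$ depends only on the traces, is convex in $v$, and vanishes for $v=u$. Moreover,
$$|\Theta(u,v_1)-\Theta(u,v_2)|\le c\,(1+\|u\|+\|v_1\|+\|v_2\|)\,\|\gamma(v_1-v_2)\|_X,\tag{3}$$
$$u_n\rightharpoonup u,\ v_n\rightharpoonup v\text{ in }V\quad\Longrightarrow\quad\limsup\Theta(u_n,v_n)\le\Theta(u,v).\tag{4}$$
Property (4) follows from the compactness of $\gamma$, the upper semicontinuity of $\psi^0$ and Fatou's lemma.

**The inequality for the state variable.** For $p\in Q$, let $S(p)$ be the set of solutions of
$$u\in K,\qquad a(u,v-u)+\Theta(u,v)\ge\langle f+Bp,v-u\rangle\quad\forall\,v\in K.\tag{5}$$
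Let $S^h(p)$ be the solution set when $K$ is replaced by $K^h$. We begin with the standard compactness argument.

**Proposition 1.** *Let nonempty closed convex sets $C_n\subset V$ converge to $C\neq\emptyset$ in the sense of Mosco, and let $p_n\rightharpoonup p$ in $Q$. If $u_n$ solves (5) with $(C_n,p_n)$ in place of $(K,p)$, then a subsequence converges strongly to a solution with data $(C,p)$. Moreover, $S^h(p)$ and $S(p)$ are nonempty.*

**Proof.** Fix $v\in C$ and choose $v_n\in C_n$ with $v_n\to v$. Then
$$\|u_n\|^2\le a(u_n,v_n)+\Theta(u_n,v_n)-\langle f+Bp_n,v_n-u_n\rangle.\tag{6}$$
By (3) and $(H_c)$, the right side is at most $c_*\|u_n\|^2+c(1+\|u_n\|)$. So $u_n\rightharpoonup u\in C$ along a subsequence. By (4) and (6),
$$\limsup\|u_n\|^2\le a(u,v)+\Theta(u,v)-\langle f+Bp,v-u\rangle\quad\forall\,v\in C.$$
The choice $v=u$ gives $u_n\to u$. The same inequality then shows that $u$ is a solution.

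Ky Fan's inequality gives a solution on the intersection of $K^h$ with a large closed ball. The bound obtained from (6) places it in the interior of the ball, so by convexity it belongs to $S^h(p)$. Letting $h\to0$ gives $S(p)\ne\emptyset$. ■

**The optimal control problem and its discretization.** We minimize over all equilibria.

**Problem 2.** $\quad m=\inf\{J(u,p)\mid p\in Q_{ad},\ u\in S(p)\}$.

**Problem 3.** $\quad m^h=\inf\{J(u^h,p^h)\mid p^h\in Q^h_{ad},\ u^h\in S^h(p^h)\}$.

The objective functional satisfies essentially the conditions of [1].

$\underline{(H_J)}$ $J\colon V\times Q\to\mathbb R$ is continuous, and $J(u,p)\le\liminf J(u_n,p_n)$ whenever $u_n\to u$ and $p_n\rightharpoonup p$. Either $Q_{ad}$ is bounded, or $\inf_{u\in V}J(u,p)\to\infty$ as $\|p\|_Q\to\infty$.

Applying Proposition 1 to minimizing sequences shows that both problems have solutions.

**An observability inequality.** The next result determines the cost of compensating a softening slope $M$ by forces acting away from $\Gamma_3$.

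**Proposition 4.** *For every compact set $E\subset\Omega$ of positive measure, there is $C_E>0$ such that*
$$M\|\gamma\lambda\|_X^2\le\tfrac12\|\lambda\|^2+e^{C_EM}\|\lambda\|_{L^2(E)}^2\quad\forall\,\lambda\in H,\ M\ge1.\tag{7}$$
*The constant depends only on $E$, the geometry, $\mu_1$ and $\mu_2$.*

**Proof.** We may assume $\|\lambda\|=1$ and $\rho_0\le1/4$. Set
$$\eta=\sup\{|\lambda(x)|+|\nabla\lambda(x)|\mid x\in\Omega,\ \operatorname{dist}(x,\partial\Omega)\ge\rho_0/4\}.$$
Interior estimates give $\eta\le c$, as well as the derivative bounds required in (1) on compact subsets of $\Omega$. Apply (1) near a density point of $E$ and then along chains of balls. Together with the interior gradient estimate, this gives
$$\eta\le c\,\|\lambda\|_{L^2(E)}^{\vartheta}\tag{8}$$
for some $\vartheta>0$. To reach the boundary, we continue $\lambda$ holomorphically along the normals.

A biharmonic function $w\in L^2(B_1)$ has the Almansi expansion $w(re)=\sum_k r^k(Y_k(e)+r^2Z_k(e))$, where $|e|=1$ and $Y_k,Z_k$ are spherical harmonics of degree $k$. The Gram matrix of $r^k,r^{k+2}$ in $L^2((0,1);r^{d-1}dr)$ has least eigenvalue at least $c(1+k)^{-3}$. For $d\le3$, the maximum of a spherical harmonic of degree $k$ is at most $c(1+k)^{1/2}$ times its $L^2$ norm. Hence $|Y_k|+|Z_k|\le c(1+k)^2\|w\|_{L^2(B_1)}$. Thus $r\mapsto w(re)$ extends to the complex unit disc, with
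$$|w(ze)|\le c\,(1-|z|)^{-3}\|w\|_{L^2(B_1)}.\tag{9}$$

For a.e. $x\in\Gamma_3$, let $F(z)(x)$ be the extension of $t\mapsto\partial_t[\lambda(x+tn(x))]$ to the disc $|z-\rho_0|<\rho_0$. For $0<\rho\le\rho_0$, apply (9), rescaled, to $n(x)\cdot\nabla\lambda$ in $B(x+\rho n(x),\rho)$. By Fubini's theorem,
$$\int_{\Gamma_3}\|\nabla\lambda\|^2_{L^2(\Omega\cap B(x,2\rho))}\,ds(x)\le c\rho^{d-1}.$$
So $F$ is holomorphic with values in the complexification of $X$, and
$$\|F(z)\|_X\le c\,\rho^{-1/2}\big(1-|z-\rho|/\rho\big)^{-3}\quad\text{if }|z-\rho|<\rho\le\rho_0.\tag{10}$$

Let $U=\{\zeta\in\mathbb C\mid|\zeta|^2<\rho_0\operatorname{Re}\zeta\}$ and $0<s\le\rho_0/8$. For $\zeta\in U$, put $z=s+\zeta$ and $\rho=\min\{\rho_0,|z|^2/s\}$. Then $\rho\ge s$ and
$$2\rho\operatorname{Re}z-|z|^2\ge\rho s .$$
If $\rho=|z|^2/s$, this follows from $\operatorname{Re}z\ge s$. If $\rho=\rho_0$, it follows from $|z|^2\le(\rho_0+2s)\operatorname{Re}\zeta+s^2$. Therefore $1-|z-\rho|/\rho\ge s/(2\rho)$, and (10) yields $\|F(z)\|_X\le cs^{-1/2}(|z|/s)^6$.

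Consequently, the function
$$F_s(\zeta)=s^{1/2}\Big(\frac s{s+\zeta}\Big)^6F(s+\zeta)$$
is bounded on the disc $U$, uniformly in $s$. On $I=[\rho_0/4,\rho_0/2]$, its norm is at most $c\eta$. By Hopf's lemma, the harmonic measure of $I$ in $U\setminus I$ at the point $s$ is at least $c's$, with $c'>0$. Apply the two-constants theorem to the subharmonic function $\log\|F_s\|_X$ at $\zeta=s$. With $\bar\eta=\min\{\eta,1\}$, we get
$$\|F(2s)\|_X\le c\,s^{-1/2}\,\bar\eta^{\,c's}.$$

For a.e. $x\in\Gamma_3$, the mean of $|\lambda-\gamma\lambda(x)|$ over $\Omega\cap B(x,r)$ tends to zero with $r$ [16, Section 5.3]. The interior estimate in $B(x+tn(x),t)$ then gives $\lambda(x+tn(x))\to\gamma\lambda(x)$ as $t\downarrow0$. Hence
$$\|\gamma\lambda\|_X\le c\eta+\int_0^{\rho_0/4}\|F(t)\|_X\,dt\le c\,\big(1+\log(1/\bar\eta)\big)^{-1/2}.$$
By (8), for some constant $c_0$,
$$\|\gamma\lambda\|_X^2\le c_0\big(1+\log^+(1/\|\lambda\|_{L^2(E)})\big)^{-1}.$$
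If $\|\lambda\|_{L^2(E)}\le e^{-2c_0M}$, then $M\|\gamma\lambda\|_X^2\le1/2$. Otherwise, $M\|\gamma\lambda\|_X^2\le c_0M\le e^{5c_0M}\|\lambda\|^2_{L^2(E)}$. So (7) holds with $C_E=5c_0$. ■

**Numerical approximation of equilibria.** Let $E\subset\omega$ be compact and of positive measure. We call $p\in Q_{ad}$ *unsaturated on $E$* if, for some $\tau>0$, we have $p+q\in Q_{ad}$ whenever $|q|\le\tau\chi_E$ a.e.

Fix such a control $p$ and any $u\in S(p)$. Since $\sup_E|\lambda|\le c\|\lambda\|$ on $H$, there is $\tau_0>0$ such that
$$\mathcal C=\{p-\chi_E\lambda\mid\lambda\in H,\ \|\lambda\|\le\tau_0\}$$
is contained in $Q_{ad}$. This set is compact in $Q$. Define
$$\ell(v)=a(u,v)-\langle f+Bp,v\rangle,\qquad R(v)=\ell(v-u)+\Theta(u,v).$$
By (5) and $(H_K)$, $\ell$ vanishes on $V_0$. The residual $R$ is convex and continuous, is nonnegative on $K$, and vanishes at $u$. Finally, let
$$\eta_h=\sup\{\|w\|_{L^2(\omega)}\mid w\in V_0,\ w\perp V_0^h,\ \|w\|\le1\}.$$
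By $(H_h)$, the functions in this supremum converge weakly to zero as $h\to0$, so $\eta_h\to0$.

Given $\beta\in[0,1/2)$, we call positive numbers $\epsilon_h\to0$ a *consistency bound* if the following hold for small $h$.

(i) Some $v^h\in K^h$ satisfies $\|u-v^h\|^2+\|\gamma(u-v^h)\|_X+|R(v^h)|\le\epsilon_h^2$.

(ii) $R(z)\ge-\epsilon_h^2$ for all $z\in K^h$ with $\|z-u\|\le1$.

(iii) For every $q\in\mathcal C$, some $q^h\in Q^h_{ad}$ satisfies $\|B(q^h-q)\|_{V^*}\le\epsilon_h$ and $\|q^h-p\|_Q\le\|q-p\|_Q+\epsilon_h$.

(iv) $\eta_h\epsilon_h^{-\beta}\to0$.

A consistency bound always exists. For (i), use $(H_h)$ and the continuity of $R$. For (ii), use $(H_h)$ and the weak lower semicontinuity of $R$. For (iii), use the compactness of $\mathcal C$. To obtain (iv), enlarge $\epsilon_h$ so that $\epsilon_h\ge\eta_h$.

**Theorem 5.** *Let $p$ be unsaturated on $E$ and let $u\in S(p)$. Assume $(H_\delta)$ with $\beta:=C_E\delta<1/2$, and let $\epsilon_h$ be a consistency bound. Then for all small $h$ there are $p^h\in Q^h_{ad}$ and $u^h\in S^h(p^h)$ such that*
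$$\|u-u^h\|+\|p-p^h\|_Q\le c\,\epsilon_h^{1-\beta}.\tag{11}$$

**Proof.** Write $\epsilon=\epsilon_h\le1/2$ and put
$$M=2\alpha+2\delta\log(1/\epsilon),\qquad k=e^{C_EM}=e^{2C_E\alpha}\epsilon^{-2\beta}.$$
Then $k\epsilon\to0$ and $k\eta_h^2\to0$. Since $r^2\log^+(1/r)\le r^2\log(1/\epsilon)+\epsilon^2$, condition (2) gives
$$\Theta(z,u)+\Theta(u,z)\le\tfrac M2\|\gamma(z-u)\|_X^2+c\epsilon^2\quad\forall\,z\in V.\tag{12}$$

Take $v^h$ from (i). For $z\in V^h$, use the decomposition
$$z-v^h=\lambda+w,\qquad w\in V_0^h,\quad\lambda\perp V_0^h,$$
and let $\tilde\lambda$ be the orthogonal projection of $\lambda$ onto $H$. The difference $\lambda-\tilde\lambda$ belongs to $V_0$ and is orthogonal to $V_0^h$. Therefore
$$\gamma\tilde\lambda=\gamma\lambda,\qquad\|\tilde\lambda\|\le\|\lambda\|,\qquad\|\lambda-\tilde\lambda\|_{L^2(\omega)}\le\eta_h\|\lambda\|.\tag{13}$$
The set
$$D=\big\{z\in K^h\ \big|\ \|\lambda\|\le\min\{1/4,\tau_0/(2k)\},\ \|w\|\le1/4\big\}$$
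is compact and convex, and contains $v^h$. Its elements satisfy $\|z-u\|\le1$.

We first construct a feedback control. Let $\pi(z)$ minimize
$$q\mapsto\langle B(q-p),\tilde\lambda\rangle+\frac1{4k}\|q-p\|_Q^2$$
over $Q^h_{ad}$. It is the projection of $p-2k\tilde\lambda|_\omega$ onto $Q_{ad}^h$, so it depends continuously on $z$. For $z\in D$, the control $q=p-2k\chi_E\tilde\lambda$ lies in $\mathcal C$. Comparing $\pi=\pi(z)$ with the corresponding $q^h$ from (iii), we find
$$\langle B(\pi-p),\tilde\lambda\rangle+\frac1{4k}\|\pi-p\|_Q^2\le-k\|\tilde\lambda\|_{L^2(E)}^2+c\epsilon\|\lambda\|+\epsilon^2.$$
By (13),
$$\langle B(\pi-p),\lambda-\tilde\lambda\rangle\le\frac1{8k}\|\pi-p\|_Q^2+2k\eta_h^2\|\lambda\|^2.$$
Add these two inequalities and apply (7) to $\tilde\lambda$. For every $z\in D$, this gives
$$M\|\gamma\lambda\|_X^2+\langle B(\pi-p),\lambda\rangle+\frac1{8k}\|\pi-p\|_Q^2\le\Big(\frac12+2k\eta_h^2\Big)\|\lambda\|^2+c\epsilon\|\lambda\|+\epsilon^2.\tag{14}$$

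By (4) and Ky Fan's inequality, there is $z\in D$ such that
$$a(z,v-z)+\Theta(z,v)\ge\langle f+B\pi(z),v-z\rangle\quad\forall\,v\in D.\tag{15}$$
Take $v=z-\lambda=v^h+w\in D$. By (3) and (i),
$$a(z,\lambda)-\langle f+B\pi,\lambda\rangle\le\Theta(z,v^h)\le\Theta(z,u)+c\epsilon^2.$$
Since $\ell(w)=0$, conditions (i), (ii) and (3) give
$$\ell(\lambda)=R(z)-R(v^h)-\Theta(u,z)+\Theta(u,v^h)\ge-\Theta(u,z)-c\epsilon^2.$$
Subtract, and use (12) together with $\|\gamma(z-u)\|_X\le\|\gamma\lambda\|_X+\epsilon^2$ and $M\epsilon^2\le c$. We obtain
$$\|\lambda\|^2-\epsilon\|\lambda\|\le a(z-u,\lambda)\le M\|\gamma\lambda\|_X^2+\langle B(\pi-p),\lambda\rangle+c\epsilon^2.$$
For small $h$ we have $2k\eta_h^2\le1/4$, and (14) yields
$$\|\lambda\|\le c\epsilon,\qquad\|\pi-p\|_Q\le c\sqrt k\,\epsilon\le c\epsilon^{1-\beta}.\tag{16}$$

Next take $v=z-w\in D$ in (15) and use $\ell(w)=0$. Then $a(z-u,w)\le\langle B(\pi-p),w\rangle$, so
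$$\|w\|\le\epsilon+c\|\pi-p\|_Q\le c\epsilon^{1-\beta}.\tag{17}$$

Since $k\epsilon\to0$, both norm constraints defining $D$ are strict at $z$ for small $h$. For any $v\in K^h$, we then have $z+t(v-z)\in D$ for small $t>0$. By the convexity of $\Theta(z,\cdot)$, (15) holds for all $v\in K^h$. Thus $u^h=z$ and $p^h=\pi(z)$ satisfy $u^h\in S^h(p^h)$, and (11) follows from (i), (16) and (17). ■

Condition (i) contains the usual terms of the Céa-type inequalities in [2]. For example, consider linear elements on regular meshes that resolve $\omega$ and the boundary parts, with $K^h\subset K$, constant box constraints and piecewise constant controls. Suppose $u\in H^2$, $\gamma u$ is piecewise $H^2$, the contact traction is in $L^2$, and $p\in H^1$. Interpolation of $u$ and $L^2$ projection of $q$ give (i)–(iii) with $\epsilon_h=ch$. For $\delta=0$, (11) is then of the optimal order $h$, however large $\alpha$ is and however degenerate the equilibrium.

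**Convergence for the optimal control problem.** We can now prove the conclusion of [1, Theorem 6] for contact problems with multiple equilibria.

**Theorem 6.** *Suppose that Problem 2 has a solution whose control is unsaturated on $E$, and that $(H_\delta)$ holds with $\delta<1/(2C_E)$. Then $m^h\to m$. Every sequence of solutions $(u^h,p^h)$ of Problem 3 with $h\to0$ has a subsequence such that*
$$u^h\to u\text{ in }V,\qquad p^h\rightharpoonup p\text{ in }Q,$$
*where $(u,p)$ solves Problem 2.*

**Proof.** Apply Theorem 5 to the given optimal pair. The continuity of $J$ gives $\limsup m^h\le m$. By $(H_J)$, the discrete optimal controls are bounded. Along a subsequence, $p^h\rightharpoonup p\in Q_{ad}$ and, by Proposition 1, $u^h\to u\in S(p)$. Hence
$$m\le J(u,p)\le\liminf m^h\le\limsup m^h\le m .$$
So $(u,p)$ is optimal. Since the sequence was arbitrary, $m^h\to m$. ■

If the one-sided modulus of the law is $o(r\log(1/r))$, that is, if $(H_\delta)$ holds for every $\delta>0$, then any set $E$ of positive measure will do.

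The condition on the control is automatic when $Q_{ad}=Q$. For $Q_{ad}=\{p\mid|p|\le b\text{ a.e.}\}$, it can be omitted for all but countably many $b>0$. Indeed, every control bounded by $b'<b$ is unsaturated on $E$, so Theorem 5 gives $\limsup m^h(b)\le m(b')$. At each continuity point of the monotone function $m(\cdot)$, we let $b'\uparrow b$ and conclude as above.

**Sharpness of the logarithmic modulus.** Let $\Omega=(\mathbb R/\mathbb Z)\times(0,1)$, with $\Gamma_3=\{x_2=0\}$, $\Gamma_1=\{x_2=1\}$ and $\omega=\{x_2>1/2\}$. Take $K=V$, $\varphi=0$ and $Q_{ad}=Q$. Let $K^h=V^h$ be the continuous bilinear finite element space on the square mesh of size $h=2^{-n}$, $n\ge1$. The discretization of the control is arbitrary.

**Theorem 7.** *In this setting, there are $\bar u\in V$, $f\in V^*$ and a potential $\psi(x,\cdot)\in C^1(\mathbb R^2)$ with uniformly bounded gradient and*
$$|\nabla\psi(x,y)-\nabla\psi(x,z)|\le c\,|y-z|\Big(1+\log^+\frac1{|y-z|}\Big),\tag{18}$$
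*such that for $J(u,p)=\|u-\bar u\|^2+\|p\|_Q^2$ we have $m=0$ and $\inf_hm^h>0$.*

These data satisfy $(H_\delta)$ for a finite $\delta$, and all the other hypotheses on the continuous problem. So the bound on $\delta$ in Theorems 5 and 6 cannot be removed.

**Proof.** *The load.* Define
$$\bar u(x)=(0,1)\sum_{k\ge0}2^{-k}\operatorname{dist}(2^kx_1,\mathbb Z)\,(1-2^{k+1}x_2)^+,\qquad g=\gamma\bar u,\qquad f=a(\bar u,\cdot).$$
The $k$th term has norm $O(2^{-k/2})$ and belongs to $V^h$ if $k<n$. If $\Pi$ is the orthogonal projection of $V$ onto $V^h$, then
$$\|\bar u-\Pi\bar u\|\le ch^{1/2}.\tag{19}$$
The second component of $g$ is the Takagi function $T$. On each boundary edge it equals an affine function plus $hT(x_1/h)$. Since $T$ is not affine on $(0,1)$,
$$h\le c\,\|\gamma v^h-g\|_{L^1(\Gamma_3)}\quad\forall\,v^h\in V^h.\tag{20}$$

*The law.* Identify $\mathbb R^2$ with $\mathbb C$, keeping the dot for the real scalar product. Fix $A$ so large that
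$$\Big|\int_0^1\exp\big(iA[(1-\tau)\cos2\pi x+\tau\cos4\pi x]\big)\,dx\Big|\le\frac18\quad\forall\,\tau\in[0,1].\tag{21}$$
This is possible by van der Corput's lemma and compactness, because the first four $x$-derivatives of the expression in brackets never vanish together.

Choose $0\le\kappa\in C_c^\infty(-1,1)$ with $\sum_{k\in\mathbb Z}\kappa(\sigma-k)=1$. Define the unit vector field
$$\nu(x,\sigma)=\exp\Big(iA\sum_{k\ge0}\kappa(\sigma-k)\cos(2\pi2^{k+2}x)\Big),\qquad x\in\mathbb R/\mathbb Z,\ \sigma\ge0 .$$
Its first two $\sigma$-derivatives are uniformly bounded. Put $L(r)=\log(1/r)$ and $\sigma(r)=\log_2L(r)$. Let $\chi$ be a smooth cutoff equal to $1$ on $[0,e^{-3}]$ and to $0$ on $[e^{-2},\infty)$. With a constant $\Lambda$ to be fixed below, set
$$j(x,y)=\Lambda\,\chi(|y|)\,L(|y|)\,|y|\;\nu(x,\sigma(|y|))\cdot y,\qquad\psi(x,z)=-j(x,z-g(x)),$$
where $j=0$ for $y=0$ and for $|y|\ge e^{-2}$. For $0<|y|\le e^{-3}$ and $\hat y=y/|y|$,
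$$\nabla j(x,y)=\Lambda|y|\Big(L(|y|)\big[\nu+(\nu\cdot\hat y)\hat y\big]+O(1)\Big).\tag{22}$$
Also $|D_y^2j|\le c(1+\log^+(1/|y|))$ for $y\ne0$. Integration along segments gives (18). Since $\nabla j(x,0)=0$, we have $\bar u\in S(0)$, and so $m=0$.

Now let $u^h\in S^h(p^h)$ with $\|p^h\|_Q\le1$. Put
$$y=\gamma u^h-g,\qquad t=\|y\|_X,\qquad F=\nabla j(\cdot,y),$$
and write $|\cdot|_q$ for the norm of $L^q(\Gamma_3)$. Then
$$a(u^h-\bar u,v^h)=(F,\gamma v^h)_X+\langle Bp^h,v^h\rangle\quad\forall\,v^h\in V^h,\tag{23}$$
and $h\le c|y|_1\le ct$ by (20). It suffices to bound $t$ from below independently of $h$ and of the pair. We assume that $t$ is small and derive two incompatible bounds for $|y|_1$.

*A lower bound.* The linear elasticity problem on the layer is $H^2$-regular. The Aubin–Nitsche argument and the multiplicative trace inequality give, for $v\in V$,
$$\|v-\Pi v\|_{L^2(\Omega)}\le ch\|v-\Pi v\|,\qquad\|\gamma(v-\Pi v)\|_X\le ch^{1/2}\|v-\Pi v\|.\tag{24}$$
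Define $z_1,z_2\in V$ by $a(z_1,v)=(F,\gamma v)_X$ and $a(z_2,v)=\langle Bp^h,v\rangle$ for all $v\in V$. Then $u^h=\Pi(\bar u+z_1+z_2)$ and $\|z_2-\Pi z_2\|\le ch$. Since $F$ is bounded and
$$\|z_1-\Pi z_1\|^2=(F,\gamma(z_1-\Pi z_1))_X,$$
(24) gives $\|z_1-\Pi z_1\|\le ch^{1/2}$. By (19) and (24), the function $z=\gamma(z_1+z_2)$ therefore satisfies
$$|y-z|_2\le ch\le c|y|_1 .\tag{25}$$

Fix $\epsilon\in(0,1/4)$. Since $|F|\le c_\epsilon|y|^{1-\epsilon}$, we have $|\gamma z_1|_4\le c\|z_1\|\le c_\epsilon t^{1-\epsilon}$. By (25), $|\gamma z_2|_2\le c_\epsilon t^{1-\epsilon}$ as well. The function $z_2$ solves the homogeneous Lamé system for $x_2<1/2$ and has zero traction on $\Gamma_3$. Hence $\gamma z_2$ is bounded in every $H^s(\Gamma_3)$, and interpolation gives $|\gamma z_2|_4\le c_\epsilon t^{1-2\epsilon}$. By Hölder's inequality and (25),
$$t\le|z|_1^{1/3}|z|_4^{2/3}+c|y|_1\le c_\epsilon|y|_1^{1/3}\,t^{2(1-2\epsilon)/3}.$$
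Thus
$$t^{1+4\epsilon}\le c_\epsilon|y|_1.\tag{26}$$

*An upper bound.* We test with a function on which the control has almost no effect. Let $N=2^{\lfloor\sigma(t)\rfloor+2}$, so that $2L(t)<N\le4L(t)$. The field $\nu_t=\nu(\cdot,\sigma(t))$ is one of the integrands in (21), evaluated at $Nx$. Let $\phi$ be $\nu_t$ minus its mean. Its Fourier series contains only the frequencies $Nl$ with $l\neq0$, and the coefficients are $O(|l|^{-4})$ uniformly in $t$.

Let $\lambda\in H$ have trace $\phi$, and let $\Sigma$ be its traction on $\Gamma_3$, so that $a(\lambda,v)=(\Sigma,\gamma v)_X$ for $v\in V$. In the half-plane, the decaying Lamé solution with trace $\xi e^{2\pi ibx_1}$, $b\in\mathbb Z\setminus\{0\}$, is
$$(\xi+|b|x_2C_\pm\xi)\,e^{-2\pi|b|x_2}e^{2\pi ibx_1},$$
where the matrix $C_\pm$ depends only on $\mu_1$, $\mu_2$ and the sign of $b$. The correction that makes it vanish at $x_2=1$ is $O(e^{-|b|}|\xi|)$ in $H^3(\Omega)$. Summing over $b=Nl$ gives
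$$|\Sigma|_\infty\le c_1N,\qquad\|\lambda\|_{H^2(\Omega)}\le cN^2,\qquad\|\lambda\|_{L^2(\omega)}\le ce^{-N}\le ct^2.\tag{27}$$
The constant $c_1$ does not depend on $\Lambda$. We fix $\Lambda=32c_1+8$.

Taking $v^h=\Pi\lambda$ in (23) gives
$$(F,\phi)_X=(\Sigma,y)_X+(F,\gamma(\lambda-\Pi\lambda))_X-\langle Bp^h,\Pi\lambda\rangle+a(\bar u-\Pi\bar u,\lambda-\Pi\lambda).$$
We have $\|\lambda-\Pi\lambda\|\le chN^2$ and $h\le ct$. So by (19), (24) and (27),
$$(F,\phi)_X\le4c_1L(t)\,|y|_1+cL(t)^2t^{3/2}.\tag{28}$$

Choose $\vartheta\in(0,1/4]$, independent of $t$, so small that
$$|\nu(x,\sigma(r))-\nu_t(x)|\le\tfrac18\quad\text{for }t^{1+\vartheta}\le r\le t^{1-\vartheta}.$$
This is possible because $|\sigma(r)-\sigma(t)|\le c\vartheta$ in that range. We split $\Gamma_3$ into three parts.

Where $t^{1+\vartheta}\le|y|\le t^{1-\vartheta}$, (21) gives $|\phi-\nu|\le1/4$, and so $[\nu+(\nu\cdot\hat y)\hat y]\cdot\phi\ge1/2$. Since $L(|y|)\ge L(t)/2$ there, (22) yields $F\cdot\phi\ge\Lambda L(t)|y|/8$ for small $t$.

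Where $|y|<t^{1+\vartheta}$, we have $|F|+L(t)|y|\le cL(t)t^{1+\vartheta}$. Where $|y|>t^{1-\vartheta}$, we have $|F|+L(t)|y|\le cL(t)t^{\vartheta-1}|y|^2$. Integrating over the three parts, we obtain
$$(F,\phi)_X\ge\frac\Lambda8L(t)\,|y|_1-cL(t)\,t^{1+\vartheta}.$$
Together with (28) and the choice of $\Lambda$, this gives
$$|y|_1\le ct^{1+\vartheta}+cL(t)t^{3/2}\le ct^{1+\vartheta}.\tag{29}$$

Finally, take $\epsilon=\vartheta/8$ in (26). With (29), we get $t^{1+\vartheta/2}\le ct^{1+\vartheta}$. Since $t>0$ by (20), it follows that $t\ge t_0$ for a fixed $t_0>0$. Thus every discrete equilibrium satisfies $\|p^h\|_Q>1$ or $\|\gamma(u^h-\bar u)\|_X\ge t_0$. Therefore $m^h\ge\min\{1,t_0^2/\|\gamma\|^2\}$ for all $h$. ■

We close with two comments on the scope of the results. For $\delta=0$, Theorems 5 and 6 hold without $(H_\Gamma)$. In that case (7) is needed for only one value of $M$, with any finite constant in place of $e^{C_EM}$. Such a constant exists because $\gamma$ is compact and an element of $H$ that vanishes on $E$ is zero.

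The example in Theorem 7 uses both displacement components, a law that depends on position, and a rough gap function $g$. We do not know whether the threshold is the same for scalar laws or for smooth gaps and loads.
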